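\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\renewenvironment{proof}{\par\noindent\textbf{Proof:}\ }{\hfill$\square$\par\medskip}

\title{Midpoint Resonance and Sharp Error Rates for Bernstein Polynomial Direct Methods in Single-Input Singular Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernstein polynomials of degree $N$ offer strong geometric guarantees in exchange for an error that, for smooth functions, is of order $1/N$. This paper asks whether the direct method that imposes the dynamics at the Bernstein coefficients keeps this order on singular arcs, and shows that it need not. We consider single-input control-affine problems with $|u|\le1$, a free final state and global quadratic growth in Goh's norm. The dynamics are relaxed by $C/N$ with $C$ large enough; for a scalar state and a nonvanishing input field they may be imposed exactly. Suppose that the midpoint of the time interval is interior to a singular arc on which the optimal control is Lipschitz, with midpoint value $\hat u\in(-1,1)$. We prove that the discrete optimal cost is
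\[
J_N=J^*-\frac{|\kappa|\,(3-2|\hat u|)}{24}\,\frac{\log N}{N}+O\Big(\frac1N\Big),
\]
where $\kappa$ is the midpoint value of $H_{ux}f_u$. If $\kappa\hat u\neq0$, the global minimizers have a maximum state error of exact order $N^{-1/3}$, their costate coefficients have an error of at least this order, and their control polynomials do not converge uniformly. Convergence of the control polygons is not assumed. All these effects occur in a linear quadratic problem with a constant solution.
\end{abstract}

\section{Introduction}

In many motion planning problems the input enters both the dynamics and the cost linearly, and is limited only by actuator bounds. Steering with a bounded turn rate is a typical case. The optimal control then usually consists of bang arcs, on which it is saturated, and singular arcs, on which it takes intermediate values.

Such problems are commonly solved by direct methods, which replace them by nonlinear programs. Singular arcs are known to be troublesome for these methods, because the computed controls may oscillate \cite{aghaee}. Nevertheless, with a free final state, the explicit Euler scheme approximates the optimal cost to first order whatever the structure of the optimal control. This follows from the estimates of Dontchev and Farkhi \cite{df}. Felgenhauer \cite{felgenhauer} proved first order convergence of the controls in $L^1$ for a discretization of the optimality system of semilinear bang-singular-bang problems. Second order conditions for singular arcs rest on the transformation of Goh \cite{goh}; see Aronna, Bonnans, Dmitruk and Lotito \cite{abdl} and the references therein.

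Direct methods based on Bernstein polynomials have been developed by Cichella, Kaminer, Walton, Hovakimyan and Pascoal \cite{c18,c21,c26}. In \cite{c26} the constraints are imposed at the Bernstein coefficients, or control points. It is shown there that the samples of a smooth extremal satisfy a relaxed Karush--Kuhn--Tucker (KKT) system with tolerance $O(1/N)$. Conversely, solutions of that system converge to an extremal, provided that their control polygons and the slopes of the state and costate polygons converge. Errors of order $1/N$ at the control points are observed in two examples, both with a running cost that is strictly convex in the input.

The hypotheses of \cite{c26} allow singular extremals, and it is natural to ask what the minimizers of the discrete problem do in that case. One might expect first order accuracy in the cost, as for the Euler scheme. One might also expect the control polynomial, which averages its coefficients, to filter out any oscillation. We show that both expectations can fail, for a reason specific to this method. The Bernstein differentiation matrix nearly annihilates alternating sequences at the midpoint of the time interval, and the optimizer exploits this resonance.

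Our results concern global minimizers of single-input control-affine problems with quadratic growth, a singular arc through the midpoint, and a suitable relaxation bound $O(1/N)$ (Assumptions \ref{a:data}--\ref{a:relax}). We compute the coefficient of $N^{-1}\log N$ in the error of the optimal cost. When this coefficient and the optimal control at the midpoint are nonzero, the state error has exact order $N^{-1/3}$ and the costate error at the control points is at least of this order. Moreover, in a window of width about $N^{-1/3}$ on one side of the midpoint, the control polynomial is drawn to the center of the control interval instead of the optimal control. The logarithm is absent if the midpoint lies on a strict bang arc or at a simple switch. To our knowledge, the error of this method on singular arcs has not been analyzed before.

Section \ref{s:not} collects the properties of the differentiation matrix that we need. Section \ref{s:prob} states the problems and the assumptions. Section \ref{s:cost} bounds the discrete cost from below and from above, and Section \ref{s:rates} proves the main theorems. Two examples are worked out in Section \ref{s:ex}, and Section \ref{s:con} concludes.

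\section{Notation and mathematical background}\label{s:not}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(0,1)$. The positive constants $c$, $C$ and those implied by $O(\cdot)$ are independent of $N$, $j$ and $t$. All statements are made for sufficiently large $N$. For $j=0,\dots,N$, let
\[
t_j=\frac jN,\qquad w=\frac1{N+1},\qquad k_j=2j-N,\qquad \sigma_j=\max\Big\{\frac{|k_j|}N,\ N^{-1/2}\Big\},\qquad \epsilon_j=(-1)^j .
\]
Note that $w\sum_j\sigma_j^{-1}\le C\log N$. We also use the nodes $s_j=jw$, $j=0,\dots,N+1$, which satisfy $s_j\le t_j\le s_{j+1}$.

A sequence $a=(a_0,\dots,a_N)$ of control points defines the Bernstein polynomial
\[
B_Na(t)=\sum_{j=0}^Na_jb_{j,N}(t),\qquad b_{j,N}(t)=\binom Njt^j(1-t)^{N-j}.
\]
Let $\Delta a_j=a_{j+1}-a_j$. The \emph{slopes} of $a$ are $d_j=N\Delta a_j$, $0\le j<N$, and we set $d_{-1}=d_N=0$. The derivative of $B_Na$ is $B_N(Da)$, where the differentiation matrix $D$ acts by
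\begin{equation}\label{e:D}
(Da)_j=t_jd_{j-1}+(1-t_j)d_j=j(a_j-a_{j-1})+(N-j)(a_{j+1}-a_j);
\end{equation}
see \cite{acg} and \cite[Lemma 5]{c26}. Terms with zero weight are omitted throughout.

\begin{lem}[Identities for the differentiation matrix]\label{l:id}
Let $a$ be a sequence with slopes $d$.
\begin{enumerate}
\item[(i)] Let $y_j=a_j-wt_jd_{j-1}$ for $0\le j\le N$, and $y_{N+1}=a_N$. Then $y_{j+1}-y_j=w(Da)_j$. In particular, $w\sum_j(Da)_j=a_N-a_0$.
\item[(ii)] If $a$ is scalar, then, for any sequence $g$,
\[
D(ag)_j=(Da)_jg_j+ja_{j-1}\Delta g_{j-1}+(N-j)a_{j+1}\Delta g_j .
\]
\item[(iii)] $D(\epsilon a)=\epsilon\,Ta$, where $(Ta)_j=2k_ja_j-(Da)_j$.
\end{enumerate}
\end{lem}
\begin{proof}
Substituting $a_{j+1}=a_j+d_j/N$ gives $y_{j+1}=a_j+w(1-t_j)d_j$, and (i) follows. Statement (ii) is the product rule for differences. For (iii), Equation \eqref{e:D} gives $\epsilon_jD(\epsilon a)_j=j(a_j+a_{j-1})-(N-j)(a_{j+1}+a_j)=2k_ja_j-(Da)_j$.
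\end{proof}

The points $y_j$ are the control points of $B_Na$ after one degree elevation \cite{farouki}. The factor $k_j$ in (iii) changes sign at the midpoint, so the slopes of $a$ can be large there even if $Da$ is bounded. The next lemma quantifies this. The constant $1$ in its first bound will be essential.

\begin{lem}[Slopes]\label{l:slopes}
Let $e_0,\dots,e_{N-1}$ be vectors, let $e_{-1}=e_N=0$, and suppose that, for some $\mu_0,\mu_1\ge0$,
\[
|t_je_{j-1}+(1-t_j)e_j|\le\mu_0+\mu_1\sigma_j,\qquad j=0,\dots,N .
\]
Let $M_j=\mu_0/\sigma_j+\mu_1$. Then $\max\{|e_{j-1}|,|e_j|\}$ is at most $M_j$ if $|k_j|\ge\sqrt N$, and at most $3M_j$ for every $j$. Moreover, $|e_{j-1}+e_j|\le8(\mu_0+\mu_1)$.
\end{lem}
\begin{proof}
For $k_j\le-\sqrt N$ we have $\sigma_j=1-2t_j$, and $M_j$ is nondecreasing in $j$. By induction from $e_{-1}=0$,
\[
(1-t_j)|e_j|\le\sigma_jM_j+t_jM_j=(1-t_j)M_j .
\]
At most $\sqrt N/2+1$ indices satisfy $-\sqrt N<k_j\le0$. For these, $M_j=M:=\mu_0\sqrt N+\mu_1$ and $|e_j|\le|e_{j-1}|+2MN^{-1/2}$, so $|e_j|\le3M$. The indices with $k_j>0$ are covered by the symmetry $e_i\mapsto e_{N-1-i}$. The last bound follows from
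\[
e_{j-1}+e_j=2\big(t_je_{j-1}+(1-t_j)e_j\big)+(2t_j-1)(e_j-e_{j-1}).
\]
\end{proof}

\section{Problem formulation}\label{s:prob}

Let $f(x,u)=f_0(x)+uf_1(x)$ and $F(x,u)=F_0(x)+uF_1(x)$, with $x\in\IR^n$ and $u\in\IR$. A control is \emph{admissible} if it is a measurable function from $[0,1]$ to $[-1,1]$.

\begin{prob}[Problem $P$]
Over the admissible controls, minimize
\[
J(u)=E(x(1))+\int_0^1F(x,u)\,dt,\qquad\text{where}\quad\dot x=f(x,u),\quad x(0)=x^0 .
\]
\end{prob}

Its Bernstein discretization, as defined in \cite{c26}, is the following.

\begin{prob}[Problem $P_N$]
Over $x_0,\dots,x_N\in\IR^n$ and $u_0,\dots,u_N\in[-1,1]$, minimize
\[
I_N=E(x_N)+w\sum_{j=0}^NF(x_j,u_j)
\]
subject to $x_0=x^0$ and $|(Dx)_j-f(x_j,u_j)|\le\delta_N$ for $j=0,\dots,N$.
\end{prob}

The optimal values are denoted by $J^*$ and $J_N$. A \emph{near minimizer} is a sequence of feasible points of Problem $P_N$, one for each large $N$, with $I_N\le J_N+O(1/N)$. Global minimizers are a special case.

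\begin{asm}\label{a:data}
$E,F_0,F_1,f_0,f_1$ are of class $\mathcal C^2$, and $|f_0(x)|+|f_1(x)|\le C(1+|x|)$.
\end{asm}

\begin{asm}\label{a:growth}
There are an optimal control $u^*$ and $c_0>0$ such that every admissible $u$ satisfies
\[
J(u)\ge J^*+c_0\big(\|v\|_2^2+v(1)^2\big),\qquad v(t)=\int_0^t(u-u^*)\,ds .
\]
\end{asm}

This is a global version of the growth given by the sufficient conditions in \cite{abdl}. Since $v(0)=0$ and $|\dot v|\le2$, integrating $v^2$ to the left of a maximum point of $|v|$ gives
\begin{equation}\label{e:interp}
\|v\|_\infty^3\le6\|v\|_2^2 .
\end{equation}

Let $H_i(x,\lambda)=F_i(x)+\lambda\cdot f_i(x)$ and $H=H_0+uH_1$. An admissible $u$ has a state $x^u$ and a costate $\lambda^u$, defined by $\dot\lambda^u=-\nabla_xH(x^u,u,\lambda^u)$ and $\lambda^u(1)=\nabla E(x^u(1))$. Both are bounded and Lipschitz, uniformly in $u$. For $u=u^*$ we write $x^*$ and $\lambda^*$. The switching function is $\phi=H_1(x^*,\lambda^*)$, and by the minimum principle $u^*=-\operatorname{sgn}\phi$ almost everywhere on $\{\phi\ne0\}$. At the midpoint we set
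\[
\hat x=x^*(\tfrac12),\qquad\hat\lambda=\lambda^*(\tfrac12),\qquad h_i=\nabla_xH_i(\hat x,\hat\lambda),\qquad\kappa=h_1\cdot f_1(\hat x).
\]

\begin{asm}\label{a:sing}
For some $\tau\in(0,\frac14)$, the control $u^*$ is Lipschitz and satisfies $|u^*|\le1-\tau$ on $[\frac12-\tau,\frac12+\tau]$.
\end{asm}

Thus $\phi=0$ near the midpoint. No structure is required of $u^*$ elsewhere. Under Assumption \ref{a:sing} we define
\begin{equation}\label{e:Gamma}
\hat u=u^*(\tfrac12),\qquad\Gamma=\frac{|\kappa|}2\Big(\frac1{12}+\frac{1-|\hat u|}6\Big)=\frac{|\kappa|\,(3-2|\hat u|)}{24}.
\end{equation}

\begin{asm}\label{a:relax}
The relaxation bound satisfies $0\le\delta_N=O(1/N)$, and one of the following holds:
\begin{enumerate}
\item[(a)] $\delta_N\ge C_P/N$, where $C_P$ is the constant of Lemma \ref{l:upper}, which depends only on $f_0$, $f_1$ and $x^0$;
\item[(b)] $n=1$ and $f_1(x^*(t))\ne0$ on $[0,1]$.
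\end{enumerate}
\end{asm}

\begin{rem}
Case (a) is the scaling of \cite[Corollary 1]{c26}. Case (b) allows $\delta_N=0$, which is the choice made in the computations of \cite{c26}.
\end{rem}

The following estimates are standard. Parts (i) and (ii) come from Goh's transformation \cite{goh,abdl}.

\begin{lem}\label{l:cont}
Let Assumptions \ref{a:data} and \ref{a:growth} hold, let $u,u'$ be admissible, and let $v(t)=\int_0^t(u-u')\,ds$. The following hold with constants independent of $u$ and $u'$.
\begin{enumerate}
\item[(i)] $x^u-x^{u'}=f_1(x^{u'})v+O(\|v\|_1)$, and $\|\lambda^u-\lambda^{u'}\|_\infty\le C\|v\|_\infty$.
\item[(ii)] If $u'=u^*$, then $J(u)-J^*=\int_0^1|\phi|\,|u-u^*|\,dt+O(\|v\|_2^2+v(1)^2)$.
\item[(iii)] If $\dot y=f(y,u)+p$, $y(0)=x^0$ and $\|p\|_1\le1$, then $\|y-x^u\|_\infty\le C\|p\|_1$ and
\[
E(y(1))+\int_0^1F(y,u)\,dt=J(u)+\int_0^1\lambda^u\cdot p\,dt+O(\|p\|_1^2).
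\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $\zeta=x^u-x^{u'}$ and $\xi=\zeta-f_1(x^{u'})v$. Then
\[
\dot\xi=f(x^u,u)-f(x^{u'},u)-v\tfrac{d}{dt}f_1(x^{u'})=O(|\xi|+|v|),
\]
and Gronwall's inequality gives $\|\xi\|_\infty\le C\|v\|_1$. The function $\psi=\nabla_xH_1(x^{u'},\lambda^{u'})$ is Lipschitz. The same argument, applied backward in time to $\lambda^u-\lambda^{u'}+\psi v$, gives the second bound.

(ii) Up to $O(|\zeta(1)|^2)$, the costate equation shows that $J(u)-J^*$ is the integral of
\[
H(x^u,u,\lambda^*)-H(x^*,u^*,\lambda^*)-\nabla_xH(x^*,u^*,\lambda^*)\cdot\zeta=\dot v\,(\phi+\psi\cdot\zeta)+O(|\zeta|^2).
\]
Here $\dot v\phi=|\phi||u-u^*|$. Write $\dot v\,\psi\cdot\zeta=(\psi\cdot f_1(x^*))v\dot v+(\psi\cdot\xi)\dot v$ and integrate both terms by parts. Each integral is $O(\|v\|_2^2+v(1)^2)$.

(iii) Gronwall's inequality bounds $\zeta=y-x^u$. The expansion follows by integrating
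$\frac d{dt}(\lambda^u\cdot\zeta)=-\nabla_xF(x^u,u)\cdot\zeta+\lambda^u\cdot p+O(|\zeta|^2)$.
\end{proof}

\section{Cost estimation for Problem $P_N$}\label{s:cost}

If $\kappa\ne0$, we call $\{t:\kappa(2t-1)<0\}$ the \emph{resonant side} of the midpoint. Its subintervals are denoted by
\[
R[a,b]=\{t:\ \kappa(2t-1)<0,\ a\le|2t-1|\le b\}.
\]
For $N^{-1/2}\le a<b\le1$,
\begin{equation}\label{e:log}
\int_{R[a,b]}\frac{dt}{|2t-1|}=\frac12\log\frac ba,\qquad\sum_{t_j\in R[a,b]}\frac1{|k_j|}=\frac12\log\frac ba+O\Big(\frac1{Na}\Big).
\end{equation}

\subsection{Lower bound}

With a feasible point of Problem $P_N$ we associate the admissible control $\tilde u$ that equals $u_j$ on $[s_j,s_{j+1})$, and the amplitudes
\[
\theta_j=\tfrac12|u_{j+1}-u_j|\in[0,1].
\]
Since $|a-b|+|a+b|=2\max\{|a|,|b|\}$ for real $a$ and $b$,
\begin{equation}\label{e:theta}
\tfrac12|u_j+u_{j+1}|\le1-\theta_j .
\end{equation}

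\begin{lem}[Comparison with a trajectory]\label{l:comp}
Let Assumptions \ref{a:data} and \ref{a:growth} hold, and let $\delta_N=O(1/N)$. Uniformly over the feasible points of Problem $P_N$,
\[
\max_j|x_j-x^{\tilde u}(t_j)|+\|B_Nx-x^{\tilde u}\|_\infty\le CN^{-1/2},\qquad|I_N-J(\tilde u)|\le C\,\frac{\log N}N .
\]
\end{lem}
\begin{proof}
Let $d$ be the slopes of $x$, let $y_j$ be given by Lemma \ref{l:id}(i) with $a=x$, and let $M=1+\max_j|x_j|$. Since $|(Dx)_j|\le CM$, Lemma \ref{l:slopes} gives $|x_j-y_j|\le CMN^{-1/2}$. Hence
\[
|y_{j+1}|\le|y_j|+Cw\big(1+|y_j|+MN^{-1/2}\big).
\]
The discrete Gronwall inequality yields $M\le C(1+MN^{-1/2})$, so $M\le C$. Lemma \ref{l:slopes} now gives $|d_{j-1}|\le C/\sigma_j$.

Let $y(t)$ be the piecewise linear function with $y(s_j)=y_j$. On $[s_j,s_{j+1}]$ we have $\dot y=(Dx)_j$ and, since $|t_j-\frac12|\le\sigma_j$,
\begin{equation}\label{e:xy}
x_j-y(t)=\tfrac w2\,d_{j-1}+O(w)=O(w/\sigma_j).
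\end{equation}
Therefore $p=\dot y-f(y,\tilde u)$ satisfies $\|p\|_1\le CN^{-1}\log N$. Lemma \ref{l:cont}(iii) gives the bound on $x_j-x^{\tilde u}(t_j)$, as well as
\begin{equation}\label{e:HH}
I_N=J(\tilde u)+\sum_{j=0}^N\int_{s_j}^{s_{j+1}}\big[H(x_j,u_j,\lambda^{\tilde u})-H(y,u_j,\lambda^{\tilde u})\big]dt+O(1/N).
\end{equation}
The bound on the cost follows from \eqref{e:xy} and \eqref{e:HH}. The bound on $B_Nx$ follows because $x^{\tilde u}$ is Lipschitz and $\sum_j|t_j-t|b_{j,N}(t)\le N^{-1/2}$.
\end{proof}

In particular, the feasible set is compact, and Problem $P_N$ has a minimizer whenever it is feasible. The next lemma shows that, beyond $O(1/N)$, the discrete cost can fall below $J(\tilde u)$ only through oscillation on the resonant side.

\begin{lem}[Lower bound]\label{l:lower}
Let Assumptions \ref{a:data} and \ref{a:growth} hold, and let $\delta_N=O(1/N)$. Feasible points with $I_N\le J^*+O(1/N)$ satisfy
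\begin{equation}\label{e:lower}
I_N\ge J(\tilde u)-\frac{|\kappa|}{2N}\sum_{j\in\mathcal J}\frac{\theta_j}{|k_j|}-\frac CN,\qquad\mathcal J=\{0\le j<N:\ \kappa k_j<0,\ |k_j|\ge\sqrt N\}.
\end{equation}
\end{lem}
\begin{proof}
Let $v=\int_0^t(\tilde u-u^*)\,ds$ and $\eta=\|v\|_\infty+N^{-1/2}$. By Lemma \ref{l:comp}, Assumption \ref{a:growth} and \eqref{e:interp}, $\eta^3\le CN^{-1}\log N$. Hence
\begin{equation}\label{e:eta}
\sum_{j=0}^N(1+\eta/\sigma_j)\le CN .
\end{equation}

\emph{Step 1: reduction to a scalar sum.} By Lemma \ref{l:cont}(i), Lemma \ref{l:comp} and \eqref{e:xy}, on $[s_j,s_{j+1}]$ the points $x_j$ and $y(t)$ are within $C(\sigma_j+\eta)$ of $\hat x$, and $\lambda^{\tilde u}(t)$ is within $C(\sigma_j+\eta)$ of $\hat\lambda$. The integrand in \eqref{e:HH} is therefore
\[
\tfrac w2(h_0+u_jh_1)\cdot d_{j-1}+O\big(w(1+\eta/\sigma_j)\big).
\]
The terms containing $h_0$ contribute $O(1/N)$, because $\sum_jd_{j-1}=N(x_N-x_0)$. Put $e_j=h_1\cdot(d_j-f_0(\hat x))$ for $0\le j<N$, and $e_{-1}=e_N=0$. Using \eqref{e:eta}, we obtain
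\begin{equation}\label{e:S}
I_N=J(\tilde u)+\frac{w^2}2\sum_{j=0}^Nu_je_{j-1}+O(1/N).
\end{equation}
The dynamic constraint gives
\[
g_j:=t_je_{j-1}+(1-t_j)e_j=\kappa u_j+O(\sigma_j+\eta).
\]
Thus Lemma \ref{l:slopes} applies with $\mu_0=|\kappa|+C\eta$ and $\mu_1=C$. If $\kappa=0$, the sum in \eqref{e:S} is $O(N)$ by \eqref{e:eta}, and the proof is complete. Let $\kappa\neq0$. Since $e_j=O(\sqrt N)$, the indices with $|k_j|<\sqrt N$ contribute $O(N)$ to the sum. Two ranges of indices remain.

\emph{Step 2: the nonresonant side.} Let $j_1,\dots,j_2$ be the indices with $\kappa k_j>0$ and $|k_j|\ge\sqrt N$. We have
\[
\kappa u_je_{j-1}=2t_jg_je_{j-1}+O(1+\eta/\sigma_j),\qquad2t_jg_je_{j-1}=g_j^2+t_j^2e_{j-1}^2-(1-t_j)^2e_j^2 .
\]
We sum over $j$ and use $t_{j+1}^2-(1-t_j)^2=(N+1)(k_j+1)/N^2$. The terms $g_j^2$ and the two boundary terms add up to $O(N)$. Hence
\[
\sum_{j=j_1}^{j_2}u_je_{j-1}=\frac{N+1}{N^2}\sum_{j=j_1}^{j_2-1}\frac{k_j+1}\kappa\,e_j^2+O(N)\ge-CN .
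\]

\emph{Step 3: the resonant side.} Now let $j_1,\dots,j_2$ be the indices with $\kappa k_j<0$ and $|k_j|\ge\sqrt N$. By Lemma \ref{l:slopes}, $e_j=-e_{j-1}+O(1)$ and $|e_{j-1}|\le|\kappa|N/|k_j|+C(1+\eta/\sigma_j)$. Consequently,
\begin{align*}
\sum_{j=j_1}^{j_2}u_je_{j-1}&=\frac12\sum_{j=j_1}^{j_2-1}(u_je_{j-1}+u_{j+1}e_j)+O(\sqrt N)\\
&=\frac12\sum_{j=j_1}^{j_2-1}(u_j-u_{j+1})e_{j-1}+O(N)\ \ge\ -|\kappa|N\sum_{j\in\mathcal J}\frac{\theta_j}{|k_j|}-CN .
\end{align*}
Inserting these bounds into \eqref{e:S} proves \eqref{e:lower}.
\end{proof}

\subsection{Upper bound}

We next construct feasible points that exploit the resonance. They consist of a slowly varying part and an alternating part with a smooth envelope. This form is borrowed from the analysis of parasitic solutions of multistep methods \cite[Chapter XV]{hlw}.

\begin{lem}[Upper bound]\label{l:upper}
There is a constant $C_P$, depending only on $f_0$, $f_1$ and $x^0$, for which the following holds. Under Assumptions \ref{a:data}, \ref{a:growth} and \ref{a:relax}, Problem $P_N$ is feasible and $J_N\le J^*+C/N$. If Assumption \ref{a:sing} also holds, then
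\[
J_N\le J^*-\Gamma\,\frac{\log N}N+\frac CN .
\]
\end{lem}
\begin{proof}
In Steps 1 and 2 we assume that Assumption \ref{a:sing} holds and $\kappa\ne0$. For the first statement, and for $\kappa=0$, start at Step 3 with $m=u^*$, $\alpha=\beta=\gamma=q=0$ and $\mathcal S=\emptyset$.

\emph{Step 1: the mean control.} We define an admissible control $m$ by modifying $u^*$ in three places.
\begin{itemize}
\item On $R[0,N^{-1/3}]$, set $m=0$.
\item On the interval of length $N^{-1/3}/\tau$ adjacent to the midpoint on the other side, add a constant to $u^*$, so that $m-u^*$ has zero integral over the union of these two intervals. The constant is at most $\tau/2$ in absolute value.
\item Divide $R[N^{-1/3},\tau]$ into cells $Q$ of length $N^{-1/2}$, leaving a shorter remainder at the end farthest from the midpoint. Let $u_Q$ be the mean of $u^*$ over $Q$. Set $m=0$ on a subinterval $Q^0\subset Q$ of length $(1-|u_Q|)N^{-1/2}$, and $m=\operatorname{sgn}u_Q$ on the rest of $Q$.
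\end{itemize}
The function $v=\int_0^t(m-u^*)\,ds$ vanishes at $t=1$. It is $O(N^{-1/3})$ on an interval of length $O(N^{-1/3})$, and $O(N^{-1/2})$ elsewhere. Since $\phi=0$ wherever $m\ne u^*$, Lemma \ref{l:cont}(ii) gives the last of the bounds
\begin{equation}\label{e:m}
\|v\|_\infty\le CN^{-1/3},\qquad\|v\|_2^2\le C/N,\qquad J(m)\le J^*+C/N .
\end{equation}

\emph{Step 2: the envelope.} Let $K\ge1$ be a constant to be fixed below. Let $\chi:[0,1]\to[0,1]$ be the sum of the following smooth cutoffs, whose derivative bounds are required for $i\le3$.
\begin{itemize}
\item The \emph{inner} cutoff is supported in $R[2\sqrt KN^{-1/2},\frac12N^{-1/3}]$ and equals $1$ on $R[4\sqrt KN^{-1/2},\frac14N^{-1/3}]$. Its $i$th derivative is $O(|2t-1|^{-i})$.
\item Each cell has an \emph{outer} cutoff. It vanishes within $N^{-3/5}$ of the complement of $Q^0$, and equals $1$ at distance at least $2N^{-3/5}$ from that complement. Its $i$th derivative is $O(N^{3i/5})$.
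\end{itemize}
Let $\mathcal S$ be the set of indices within distance $3$ of some $j$ with $\chi(t_j)\ne0$. For $j\in\mathcal S$ we have $|k_j|\ge\sqrt N$, and $m=0$ on $[t_{j-1},t_{j+1}]$. Put $L_j=|k_j|$ on the inner part of $\mathcal S$ and $L_j=N^{2/5}$ on the outer part, and let $\omega_j=N/(L_j|k_j|)$. Then
\begin{equation}\label{e:omega}
L_j\le|k_j|\le N,\qquad N^{-2/5}\le\omega_j\le\frac1{2K},\qquad\sum_{j\in\mathcal S}\frac{\omega_j}{|k_j|}\le C .
\end{equation}
With $T$ as in Lemma \ref{l:id}(iii), define sequences that vanish outside $\mathcal S$ by
\[
A_j=(1-K\omega_j)\chi(t_j),\qquad\beta_j=\frac{A_j}{4k_j^2},\qquad\alpha=T\beta,\qquad\gamma=T\alpha,\qquad q_j=\alpha_j\gamma_j .
\]
Thus $D(\epsilon\beta)=\epsilon\alpha$ and $D(\epsilon\alpha)=\epsilon\gamma$.

On $\mathcal S$ we have $|\Delta^i\beta_j|\le Ck_j^{-2}L_j^{-i}$ for $i\le3$. The coefficients in \eqref{e:D} are affine in $j$ and at most $N$. Hence bounds $|\Delta^ia_j|\le C|k_j|^{-r}L_j^{-i}$ for $i\le l$ imply
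\[
|\Delta^i(Da)_j|\le CN|k_j|^{-r}L_j^{-i-1}=C\omega_j|k_j|^{1-r}L_j^{-i},\qquad i\le l-1 .
\]
Applying this to $\beta$ and then to $\alpha$ gives
\begin{equation}\label{e:env}
\alpha_j=\frac{A_j+O(\omega_j)}{2k_j},\qquad\gamma_j=A_j+O(\omega_j),\qquad|\Delta\alpha_j|+|\Delta q_j|\le\frac C{L_j|k_j|}\le\frac CN .
\end{equation}
These constants do not depend on $K$, because $K\omega_j\le1$. We can therefore fix $K$ so large that
\begin{equation}\label{e:margin}
|\gamma_j|\le1-\omega_j\le1-N^{-2/5},\qquad j\in\mathcal S .
\end{equation}

By \eqref{e:omega} and \eqref{e:env}, $\kappa\sum_jq_j=-\frac{|\kappa|}2\sum_{j\in\mathcal S}\chi(t_j)^2/|k_j|+O(1)$. By \eqref{e:log}, the inner cutoff contributes $\frac1{12}\log N+O(1)$ to the last sum. On a cell $Q$, the function $|2t-1|$ varies by a relative amount $O(N^{-1/6})$. The cell therefore contributes
\[
\big(1-|u_Q|+O(N^{-1/10})\big)\int_Q\frac{dt}{|2t-1|} .
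\]
Since $u_Q=\hat u+O(|2t-1|)$ on $Q$, the cells together contribute $\frac{1-|\hat u|}6\log N+O(1)$. By \eqref{e:Gamma},
\begin{equation}\label{e:qsum}
\kappa\sum_jq_j=-\Gamma\log N+O(1).
\end{equation}

\emph{Step 3: the dynamic constraint.} Let $q(t)$ be the piecewise linear function with $q(t_j)=q_j$. Then $|q(t)|\le C/(N|2t-1|)$ and $\|q\|_1\le CN^{-1}\log N$. Let $z$ solve
\[
\dot z=f(z,m)+q\,f_1'(z)f_1(z),\qquad z(0)=x^0,
\]
where a prime denotes the Jacobian. By Lemma \ref{l:cont}(iii) and continuation, $z$ exists on $[0,1]$ and $\|z-x^m\|_\infty\le CN^{-1}\log N$. Let $z_j=z(t_j)$ and $G=f_0'f_1+f_1'f_0$, and define
\begin{gather*}
x_j=z_j+\epsilon_j\alpha_jf_1(z_j)+\epsilon_j\beta_jG(z_j),\qquad u_j=m_j+\epsilon_j\gamma_j,\\
m_j=t_jN\int_{t_{j-1}}^{t_j}m\,dt+(1-t_j)N\int_{t_j}^{t_{j+1}}m\,dt .
\end{gather*}
Then $x_0=x^0$ and $x_N=z(1)$. Also $|u_j|\le1$, by \eqref{e:margin} and because $m_j=0$ on $\mathcal S$. Below, all vector fields are evaluated at $z_j$. Since $f$ is affine in $u$ and $|\Delta q_j|\le C/N$,
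\[
(Dz)_j=f_0+m_jf_1+q_jf_1'f_1+O(1/N).
\]
For $j\notin\mathcal S$ this already gives $(Dx)_j=f(x_j,u_j)+O(1/N)$.

Let $j\in\mathcal S$. Then $m_j=0$, $\alpha_j=O(1/|k_j|)$, $\beta_j=O(k_j^{-2})$ and $k_j^{-2}\le1/N$. Both $N\Delta z_{j-1}$ and $N\Delta z_j$ equal $f_0+O(1/|k_j|)$. Lemma \ref{l:id}(ii) and \eqref{e:env} give
\[
D\big(\epsilon\alpha f_1(z)\big)_j=\epsilon_j\gamma_jf_1-\epsilon_j\alpha_jf_1'f_0+O(1/N),\qquad D\big(\epsilon\beta G(z)\big)_j=\epsilon_j\alpha_jG+O(1/N).
\]
Adding the three contributions,
\[
(Dx)_j=f_0+\epsilon_j\alpha_jf_0'f_1+\epsilon_j\gamma_jf_1+\alpha_j\gamma_jf_1'f_1+O(1/N).
\]
This is also the Taylor expansion of $f_0(x_j)+\epsilon_j\gamma_jf_1(x_j)$ about $z_j$. Hence
\begin{equation}\label{e:res}
|(Dx)_j-f(x_j,u_j)|\le C_P/N,\qquad j=0,\dots,N .
\end{equation}
The constant $C_P$ depends only on bounds for $f_0$, $f_1$ and their first two derivatives near the reachable set. It is valid for every admissible $m$ that vanishes on $[t_{j-1},t_{j+1}]$ for $j\in\mathcal S$. In case (a) of Assumption \ref{a:relax}, the point is feasible.

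\emph{Step 4: the cost.} Append to the state a coordinate with derivative $F$, and repeat Step 3 for the extended system. The first $n$ coordinates do not change. Summing the equations for the last coordinate by Lemma \ref{l:id}(i), and then using Lemma \ref{l:cont}(iii), we get
\begin{align*}
I_N&=E(z(1))+\int_0^1\big[F(z,m)+q\,\nabla F_1(z)\cdot f_1(z)\big]dt+O(1/N)\\
&=J(m)+\int_0^1q\,\nabla_xH_1(z,\lambda^m)\cdot f_1(z)\,dt+O(1/N).
\end{align*}
By \eqref{e:m} and Lemma \ref{l:cont}(i), the factor multiplying $q$ is $\kappa+O(|2t-1|+N^{-1/3})$. Therefore $I_N=J(m)+\frac\kappa N\sum_jq_j+O(1/N)$. The stated bound follows from \eqref{e:m} and \eqref{e:qsum}.

\emph{Step 5: case (b).} Carry out Steps 3 and 4 with $(1-K'/N)m$ in place of $m$, where $K'$ is a constant. This changes the bound on the cost by $O(1/N)$. Since $\max_j|x_j-x^*(t_j)|\to0$, we have $|f_1(x_j)|\ge c$ for large $N$, with $c$ independent of $K'$. By \eqref{e:res}, changing each $u_j$ by at most $C_P/(cN)$ makes the residual zero, and this changes the cost by $O(1/N)$. With $K'=C_P/c$, the bounds $|u_j|\le1$ are preserved outside $\mathcal S$. They are preserved on $\mathcal S$ by \eqref{e:margin}.
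\end{proof}

\section{Convergence rates of Problem $P_N$}\label{s:rates}

We first show that the bounds of Section \ref{s:cost} match up to $O(1/N)$. Because the remainder is this small, they also determine the behavior of the state and the control, and then bound the costate error from below. For $\kappa\ne0$, let
\[
W_N=R[N^{-1/2},N^{-1/3}],\qquad\mathcal I=\{j:\ t_j\in W_N\}.
\]

\begin{thm}[Optimal cost]\label{t:cost}
Let Assumptions \ref{a:data}, \ref{a:growth} and \ref{a:relax} hold.
\begin{enumerate}
\item[(i)] If Assumption \ref{a:sing} holds, then
\[
J_N=J^*-\frac{|\kappa|\,(3-2|\hat u|)}{24}\,\frac{\log N}N+O\Big(\frac1N\Big).
\]
\item[(ii)] If instead $|\phi(t)|\ge c|2t-1|$ near $t=\frac12$, then $J_N=J^*+O(1/N)$.
\end{enumerate}
\end{thm}
\begin{proof}
The upper bounds are given by Lemma \ref{l:upper}, which also shows that Lemma \ref{l:lower} applies to every near minimizer. Fix one, and let $v=\int_0^t(\tilde u-u^*)\,ds$. If $\kappa=0$, both lower bounds follow at once from \eqref{e:lower}. Let $\kappa\ne0$.

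(i) Put $X=N\|v\|_2^2$. We split $\mathcal J$ into $\mathcal I$, the set $\mathcal O$ of indices with $N^{2/3}<|k_j|\le\tau N$, and a remainder. The remainder contributes $O(1)$ to the sum in \eqref{e:lower}. By \eqref{e:log},
\[
\sum_{j\in\mathcal I}\frac{\theta_j}{|k_j|}=\frac1{12}\log N-\sum_{j\in\mathcal I}\frac{1-\theta_j}{|k_j|}+O(1).
\]
For $j\in\mathcal O$, the integrals of $1/|2t-1|$ over $[s_j,s_{j+1}]$ and over $[s_{j+1},s_{j+2}]$ are both $1/|k_j|+O(k_j^{-2})$. Since $u^*=\hat u+O(|2t-1|)$ near the midpoint,
\[
\sum_{j\in\mathcal O}\frac{u_j+u_{j+1}}{2|k_j|}=\int_{R[N^{-1/3},\tau]}\frac{u^*+\dot v}{|2t-1|}\,dt+O(1)=\frac{\hat u}6\log N+O\big(1+N^{1/3}\|v\|_\infty\big),
\]
where the term containing $\dot v$ was integrated by parts. By \eqref{e:interp}, $N^{1/3}\|v\|_\infty\le CX^{1/3}$. Hence \eqref{e:theta} and \eqref{e:log} give
\[
\sum_{j\in\mathcal O}\frac{\theta_j}{|k_j|}\le\frac{1-|\hat u|}6\log N+C(1+X^{1/3}).
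\]
We insert these estimates and Assumption \ref{a:growth} into \eqref{e:lower}, and absorb $CX^{1/3}$ into $\frac{c_0}2X+C$. This yields
\begin{equation}\label{e:master}
N(I_N-J^*)+\Gamma\log N\ \ge\ \frac{c_0}2X+\frac{|\kappa|}2\sum_{j\in\mathcal I}\frac{1-\theta_j}{|k_j|}-C .
\end{equation}
The right hand side is at least $-C$, which proves (i).

(ii) Choose $\tau'>0$ such that $|\phi|\ge c|2t-1|$ on $R[0,2\tau']$. On this interval $\phi$ has constant sign, so $u^*$ is constant. Let $M\ge1$. For $j\in\mathcal J$ with $M\sqrt N\le|k_j|\le\tau'N$, we have $2\theta_j\le|u_j-u^*|+|u_{j+1}-u^*|$, and hence
\[
\frac{\theta_j}{N|k_j|}\le\frac{CN}{k_j^2}\int_{s_j}^{s_{j+2}}|\phi|\,|\tilde u-u^*|\,dt\le\frac C{M^2}\int_{s_j}^{s_{j+2}}|\phi|\,|\tilde u-u^*|\,dt .
\]
By Lemma \ref{l:cont}(ii) and Assumption \ref{a:growth}, $\int_0^1|\phi||\tilde u-u^*|\,dt\le C(J(\tilde u)-J^*)$. For a fixed large $M$, these indices therefore subtract at most $J(\tilde u)-J^*$ in \eqref{e:lower}. By \eqref{e:log}, the other indices subtract $O(1/N)$. Thus $I_N\ge J^*-C/N$.
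\end{proof}

\begin{rem}
The constant $\Gamma$ reflects two scales. Oscillation at distance $s\gg N^{-1/2}$ from the midpoint lowers the cost by an amount of order $1/N$ for each doubling of $s$. The gain is largest when the control has zero mean. Abandoning the correct mean on an interval of length $s$ costs about $s^3$, so it pays only for $s\lesssim N^{-1/3}$. The ranges $[N^{-1/2},N^{-1/3}]$ and $[N^{-1/3},1]$ produce the two terms in \eqref{e:Gamma}.
\end{rem}

\begin{thm}[Control and state]\label{t:state}
Let Assumptions \ref{a:data}--\ref{a:relax} hold, and let $\kappa\ne0$. Every near minimizer has the following properties.
\begin{enumerate}
\item[(i)] The control points and the control polynomial satisfy
\begin{equation}\label{e:notch}
\sum_{j\in\mathcal I}\frac{1-\theta_j}{|k_j|}\le C,\qquad\int_{W_N}\frac{|B_Nu(t)|}{|2t-1|}\,dt\le C .
\end{equation}
In particular, $\max_j|u_{j+1}-u_j|\to2$ and
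\[
\liminf_{N\to\infty}\ \max_{t\in W_N}|B_Nu(t)-u^*(t)|\ge|\hat u| .
\]
\item[(ii)] The errors $\max_j|x_j-x^*(t_j)|$ and $\|B_Nx-x^*\|_\infty$ are at most $CN^{-1/3}$. If $\hat u\ne0$, both are at least $cN^{-1/3}$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{l:upper}, the left hand side of \eqref{e:master} is bounded above. This gives the first bound in \eqref{e:notch} and, with \eqref{e:interp},
\begin{equation}\label{e:v}
\|v\|_2\le CN^{-1/2},\qquad\|v\|_\infty\le CN^{-1/3}.
\end{equation}

\emph{Step 1: the control polynomial.} For $t\in[\frac14,\frac34]$, the sequence $b_{j,N}(t)$ is unimodal in $j$ with maximum $O(N^{-1/2})$. Its total variation is therefore $O(N^{-1/2})$. Summation by parts and \eqref{e:theta} give
\[
|B_Nu(t)|\le\Big|\sum_{j<N}\frac{u_j+u_{j+1}}2\,b_{j,N}(t)\Big|+CN^{-1/2}\le\sum_{j<N}(1-\theta_j)b_{j,N}(t)+CN^{-1/2}.
\]
Let $t\in W'=R[2N^{-1/2},\frac12N^{-1/3}]$. Under the weights $b_{j,N}(t)$, the variable $k_j$ has mean $N(2t-1)$ and variance at most $N$. By Chebyshev's inequality, the indices with $|k_j-N(2t-1)|>\frac12N|2t-1|$ have total weight at most $4/(N|2t-1|^2)$. All other indices belong to $\mathcal I$ and satisfy $1/|2t-1|\le3N/(2|k_j|)$. Since $\int_0^1b_{j,N}\,dt=w$,
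\[
\int_{W'}\frac{|B_Nu|}{|2t-1|}\,dt\le\frac32\sum_{j\in\mathcal I}\frac{1-\theta_j}{|k_j|}+\int_{W'}\frac{4\,dt}{N|2t-1|^3}+CN^{-1/2}\log N\le C .
\]
The set $W_N\setminus W'$ contributes $O(1)$, because $|B_Nu|\le1$. This proves \eqref{e:notch}. In both parts of \eqref{e:notch} the total weight is $\frac1{12}\log N+O(1)$. Hence $\min_{\mathcal I}(1-\theta_j)$ and $\min_{W_N}|B_Nu|$ are $O(1/\log N)$. Since $\max_{W_N}|u^*-\hat u|\to0$, statement (i) follows.

\emph{Step 2: an interval with the wrong mean.} Let $\hat u\ne0$, let $C_1$ be the first constant in \eqref{e:notch}, and fix an integer $M\ge20C_1/|\hat u|$. Consider the blocks
\[
\{j\in\mathcal I:\ 2^{-i-1}N^{2/3}<|k_j|\le2^{-i}N^{2/3}\},\qquad i=0,\dots,M-1 .
\]
One of them, say $\{j_1,\dots,j_2\}$, contributes at most $C_1/M$ to the sum in \eqref{e:notch}. It has $2^{-i-2}N^{2/3}+O(1)$ elements, so the mean of $1-\theta_j$ over it is at most $5C_1/M\le|\hat u|/4$. The interval $Z=[s_{j_1},s_{j_2+1}]$ has length $|Z|\ge cN^{-1/3}$ and lies within $CN^{-1/3}$ of the midpoint. By \eqref{e:theta}, $|\int_Z\tilde u\,dt|\le\frac14|\hat u||Z|+O(w)$. The mean of $u^*$ over $Z$ tends to $\hat u$. Therefore
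\begin{equation}\label{e:Z}
\Big|\int_Z(\tilde u-u^*)\,dt\Big|\ge\tfrac12|\hat u|\,|Z|\ge cN^{-1/3}.
\end{equation}

\emph{Step 3: the state.} By Lemma \ref{l:comp}, both errors in (ii) equal $\|x^{\tilde u}-x^*\|_\infty+O(N^{-1/2})$. By Lemma \ref{l:cont}(i) and \eqref{e:v},
\[
x^{\tilde u}-x^*=f_1(x^*)v+O(N^{-1/2}).
\]
The upper bound follows from \eqref{e:v}. If $\hat u\ne0$, then \eqref{e:Z} shows that $|v|\ge cN^{-1/3}$ at an end point of $Z$. Since $\kappa\ne0$ implies $f_1(\hat x)\ne0$, the lower bound follows.
\end{proof}

In \cite{c26} the costate is estimated by the multipliers of the dynamic constraints, divided by $w$. By \cite[Lemma 6]{c26}, in any solution of the relaxed KKT system these scaled multipliers $\lambda_0,\dots,\lambda_N$ satisfy
\begin{equation}\label{e:adj}
\big|\nabla_xH(x_j,u_j,\lambda_j)+(N-j+1)\Delta\lambda_{j-1}+(j+1)\Delta\lambda_j\big|\le\delta_N^D,\qquad j=1,\dots,N-1,
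\end{equation}
where $\delta_N^D$ is the dual tolerance. Exact multipliers satisfy \eqref{e:adj} with $\delta_N^D=0$.

\begin{thm}[Costate]\label{t:costate}
Let Assumptions \ref{a:data}--\ref{a:relax} hold, and let $\kappa\hat u\ne0$. For every near minimizer, and all vectors $\lambda_j$ that satisfy \eqref{e:adj} with $\delta_N^D\to0$,
\[
\max_j|\lambda_j-\lambda^*(t_j)|\ge cN^{-1/3}.
\]
\end{thm}
\begin{proof}
Let $\varepsilon$ be the left hand side. The convex combinations $\Lambda_j=w[(N-j+1)\lambda_{j-1}+j\lambda_j]$ satisfy $|\Lambda_j-\lambda^*(s_j)|\le\varepsilon+C/N$, and \eqref{e:adj} reads
\[
\Lambda_{j+1}-\Lambda_j=-w\nabla_xH(x_j,u_j,\lambda_j)+O(w\delta_N^D).
\]
Take $j_1$, $j_2$ and $Z$ as in \eqref{e:Z}. For $j_1\le j\le j_2$, Theorem \ref{t:state}(ii) gives $x_j=\hat x+O(N^{-1/3})$, and $\lambda_j=\hat\lambda+O(\varepsilon+N^{-1/3})$. Hence
\begin{align*}
\Lambda_{j_2+1}-\Lambda_{j_1}&=-\int_Z(h_0+\tilde uh_1)\,dt+O(\varepsilon)+o(N^{-1/3}),\\
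\lambda^*(s_{j_2+1})-\lambda^*(s_{j_1})&=-\int_Z(h_0+u^*h_1)\,dt+o(N^{-1/3}).
\end{align*}
Subtracting and using \eqref{e:Z}, we find $c|h_1|N^{-1/3}\le C\varepsilon+o(N^{-1/3})$. Finally, $h_1\ne0$ because $\kappa\ne0$.
\end{proof}

Terminal constraints can be included under a controllability condition.

\begin{cor}[Terminal constraints]
Add the constraints $\Psi(x(1))=0$ and $\Psi(x_N)=0$ to Problems $P$ and $P_N$, where $\Psi:\IR^n\to\IR^r$ is of class $\mathcal C^2$. Suppose that:
\begin{enumerate}
\item[(i)] for some $\nu\in\IR^r$ and $\rho\ge0$, the problem with free final state and terminal cost $E+\nu\cdot\Psi+\rho|\Psi|^2$ satisfies Assumptions \ref{a:data}--\ref{a:relax}, and $\Psi(x^*(1))=0$;
\item[(ii)] there is a bounded measurable $\pi:[0,1]\to\IR^r$, vanishing near $t=\frac12$ and wherever $|u^*|>1-\tau$, such that $\zeta\mapsto\Psi(x^{u^*+\zeta\cdot\pi}(1))$ has an invertible derivative $M$ at $\zeta=0$.
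\end{enumerate}
Then Theorems \ref{t:cost}(i), \ref{t:state} and \ref{t:costate} hold for the constrained problems, with $\lambda^*$ and $\kappa$ taken from the problem in (i).
\end{cor}
\begin{proof}
Decrease $\tau$ so that $\pi=0$ on $[\frac12-\tau,\frac12+\tau]$. In the proof of Lemma \ref{l:upper}, replace $m$ by $m+\zeta\cdot\pi$ with $|\zeta|\le C_2N^{-1/2}$. This control is admissible, and \eqref{e:m} still holds because $\phi\pi=0$ almost everywhere. By Lemma \ref{l:cont}(i) and (iii), $z(1)=x^{u^*+\zeta\cdot\pi}(1)+O(N^{-1/2})$, with a constant independent of $C_2$. Hence
\[
\Psi(z(1))=M\zeta+o(|\zeta|)+O(N^{-1/2}).
\]
For large $C_2$, the continuous map $\zeta\mapsto\zeta-M^{-1}\Psi(z(1))$ sends the ball $|\zeta|\le C_2N^{-1/2}$ into itself. Brouwer's theorem gives a $\zeta$ with $\Psi(x_N)=\Psi(z(1))=0$. Thus the bound of Lemma \ref{l:upper} holds for the constrained problem.

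Every feasible point of the constrained problem is feasible for the discretization of the problem in (i), with the same cost. By Theorem \ref{t:cost}(i), the two optimal values differ by $O(1/N)$. Near minimizers of the former problem are therefore near minimizers of the latter, to which the theorems apply.
\end{proof}

\section{Examples}\label{s:ex}

Both examples are treated analytically. In both, $a$ is a constant with $0<|a|<1$.

\subsection{Example 1: linear quadratic problem with a constant solution}

For a real parameter $b$, minimize
\[
J=\frac{1-b}2\,x(1)^2+\int_0^1\Big(\frac12x^2+b\,x(u-a)\Big)dt,\qquad\dot x=u-a,\quad x(0)=0,\quad|u|\le1 .
\]
Since $x(u-a)=x\dot x$, we have $J=\frac12(\|x\|_2^2+x(1)^2)$ for every $b$. The solution is $u^*=a$, $x^*=\lambda^*=0$, and $v=x$. Assumptions \ref{a:data}--\ref{a:relax} hold with $\delta_N=0$, and $\kappa=b$. For $\delta_N=0$, summation by parts in \eqref{e:D} gives
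\[
I_N=\frac12x_N^2+\frac w2\sum_{j=0}^Nx_j^2+\frac{bw}2\sum_{j=0}^{N-1}(k_j+1)(x_{j+1}-x_j)^2 .
\]
For $b=0$ the method returns the exact solution. For $b\ne0$, although the continuous problem is unchanged,
\[
J_N=-\frac{|b|\,(3-2|a|)}{24}\,\frac{\log N}N+O\Big(\frac1N\Big).
\]
The minimizers then have a state error of exact order $N^{-1/3}$, and their control polynomials do not converge uniformly to the constant $a$.

The samples $x_j=0$, $u_j=a$, with zero multipliers, form an exact KKT point for every $N$, in agreement with \cite[Theorem 1]{c26}. For $b\ne0$ and large $N$ this point is not even a local minimizer, since $I_N$ is a quadratic form, the feasible set is convex, and $J_N<0$. There is no conflict with the consistency theorem of \cite{c26}. By Theorem \ref{t:state}(i), the minimizers do not satisfy its hypothesis that the control polygons converge.

\subsection{Example 2: heading control}

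A vehicle has to hold its heading against a constant turning disturbance. Represent the heading by a unit vector $x\in\IR^2$, let $\Omega$ be the rotation by a right angle, and let $x^0=(1,0)$. Minimize
\[
J=-x^0\cdot x(1)-\int_0^1x^0\cdot x\,dt,\qquad\dot x=(u-a)\Omega x,\quad x(0)=x^0,\quad|u|\le1 .
\]
Here $u^*=a$, $J^*=-2$, and $x=(\cos v,\sin v)$ with $|v|\le2$. Since $1-\cos v\ge v^2/3$ for $|v|\le2$, Assumption \ref{a:growth} holds. The costate is $\lambda^*(t)=(t-2)x^0$, so $\kappa=\hat\lambda\cdot\Omega^2x^0=\frac32$. With $\delta_N=C/N$ and $C\ge C_P$,
\[
J_N=-2-\frac{3-2|a|}{16}\,\frac{\log N}N+O\Big(\frac1N\Big),
\]
and Theorems \ref{t:state} and \ref{t:costate} apply. If the heading angle is used as the state instead, then $f_1=1$, $F_1=0$ and $\kappa=0$, and the cost error is $O(1/N)$. The order of the method thus depends on the coordinates in which the vehicle is modeled.

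\section{Conclusions}\label{s:con}

This paper studied the Bernstein direct method for single-input control-affine problems with quadratic growth and a singular arc through the midpoint. Under Assumptions \ref{a:data}--\ref{a:relax}, the error in the optimal cost is $-\Gamma N^{-1}\log N+O(1/N)$, with an explicit $\Gamma$. When $\kappa\hat u\ne0$, the state error has exact order $N^{-1/3}$, the costate error at the control points is at least of this order, and the control polynomial does not converge uniformly. A formulation in which $f_1$ and $F_1$ are constant has $\kappa=0$ and restores first order accuracy in the cost.

The results concern points whose cost is within $O(1/N)$ of the global minimum, and not arbitrary local minimizers. We have not proved an upper bound for the costate error. Problems with several inputs, and the matching upper bound on $J_N$ for unrelaxed dynamics with $n\ge2$, are not treated here.

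\end{document}
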